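# Learning residual tree automata from membership queries and samples that cover only the residual automaton

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1], Kasprzik infers the canonical residual finite-state tree automaton (RFTA) of a regular tree language from membership queries and a positive sample. The sample must cover the minimal *deterministic* automaton, which can be exponentially larger than the output. We determine the number of queries needed when the sample only covers the residual automaton.

The answer is governed by the *branching* $d$, the number of states needed to express the outcome of a single step. Fix the alphabet and $d\ge2$, let $\rho$ be the maximal rank, and let the sample have $m$ subtrees. The worst-case query complexity is $\Theta(m^{d+1})$ if the sample covers the transitions and $\Theta(m^{\rho+d})$ if it only covers the states, however large the deterministic automaton is. In the second case we also obtain the exact leading constant for $\rho\ge2$ and $d\ge3$. The queries have polynomial size whenever the residual languages are separated by contexts of known polynomial depth. Without such a bound, some queries must be exponentially large.

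## 1 Introduction

Membership queries (MQs) alone cannot identify a regular language, since no finite number of answers rules out a state that the learner has never reached. A positive sample can remove this obstacle. Angluin [2] showed that polynomially many MQs suffice once the learner has strings visiting every live state of the minimal deterministic automaton. Besombes and Marion [3] proved a corresponding result for trees, using a *representative* sample, which exercises every transition of that automaton.

Residual automata, introduced for strings by Denis et al. [4] and for trees by Carme et al. [5], provide a canonical form $\mathcal R_L$ that can be exponentially smaller. Kasprzik's algorithm RESI [1] infers $\mathcal R_L$ with cubically many MQs. However, its sample must still be representative for the deterministic automaton, and must also contain witnesses for the prime residual languages. It therefore has at least one subtree for each live deterministic state. The bounds for the learners in [6, 7] likewise refer to the deterministic automaton; see [8] for a discussion of hidden exponential costs.

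This raises a question. *If the sample only covers the residual automaton, how many membership queries are needed?*

The difficulty is that one step of a residual automaton leads to a union of states, and two unions may differ on very few contexts. We show that the number $d$ of states in these one-step unions determines the exponent of the query complexity. The sets of states reached after many steps may be arbitrary. Already for $d=2$ there are languages with $2^n-1$ residual languages that our learner identifies from one example of size $n+1$ with $O(n^3)$ queries of linear size. To our knowledge, this is the first polynomial query bound for residual automata in this setting that does not require the sample to cover the deterministic automaton. We prove matching lower bounds. The results concern the number of queries: our learner may take exponential time, and we show that this cannot be avoided in general.

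The closest related work besides [1–3] is that of Kocsis et al. [9]. They construct, for a *given* nondeterministic specification, test suites that are complete for automata whose states are covered up to unions by a given set of words. Our learner has no specification. Like the learners of Angluin [10] and Yokomori [11], it starts with too many rules and deletes wrong ones, which it locates by the binary search of Rivest and Schapire [12]. These learners receive counterexamples from an equivalence oracle. Ours generates its own tests, chosen so that either answer yields progress.

Section 2 introduces the sample conditions. Section 3 presents the algorithm, its correctness proof, and the upper and lower bounds. Section 4 concludes.

## 2 Preliminaries

### 2.1 Tree languages and their residual languages

Let $\Sigma$ be a ranked alphabet of maximal rank $\rho\ge1$, and let $\Sigma_k$ be its set of symbols of rank $k$. For a set $K$ of trees, $Subt(K)$ is the set of their subtrees, and
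$$\Sigma(K):=\{f(s_1,\dots,s_k)\mid k\ge0,\ f\in\Sigma_k,\ s_1,\dots,s_k\in K\}.$$
A leaf has height $0$. A *context* $e$ is a tree with exactly one occurrence of an additional leaf symbol $\Box$, and $e[t]$ results from substituting $t$ for it. The *depth* of $e$ is the distance from the root to $\Box$. The *side trees* of $e$ are its maximal subtrees not containing $\Box$.

A finite-state tree automaton (FTA) has finitely many states, some of them accepting, and transitions $f(q_1,\dots,q_k)\to q$. We call $f(q_1,\dots,q_k)$ the *left-hand side*. The set of states reached bottom-up on $t$ is $\delta^*(t)$, and $t$ is accepted if this set contains an accepting state.

Fix a regular tree language $L$. The *residual language* of $t$ is $t^{-1}L:=\{e\mid e[t]\in L\}$. We write $s\le t$ for $s^{-1}L\subseteq t^{-1}L$, and $s\equiv t$ for equality. Substitution is monotone: $s\le t$ implies $e[s]\le e[t]$. Hence $s_i\le t_i$ for all $i$ implies $f(s_1,\dots,s_k)\le f(t_1,\dots,t_k)$.

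A residual language is *prime* if it is not the union of the residual languages strictly contained in it. In particular, primes are non-empty. The *canonical RFTA* $\mathcal R_L$ has the primes as states. A state is accepting if it contains $\Box$, and
$$f(t_1^{-1}L,\dots,t_k^{-1}L)\to q\quad\text{is a transition iff}\quad q\subseteq f(t_1,\dots,t_k)^{-1}L .$$
This automaton recognizes $L$ [5].

### 2.2 Branching and covering samples

**Definition 1.** A set $\mathcal Q$ of non-empty residual languages of $L$ is a *$d$-frame* if, for all $k\ge0$, $f\in\Sigma_k$ and $t_1^{-1}L,\dots,t_k^{-1}L\in\mathcal Q$, the language $f(t_1,\dots,t_k)^{-1}L$ is a union of at most $d$ members of $\mathcal Q$. The *branching* of $L$ is the least $d\ge1$ for which the primes form a $d$-frame.

The empty union is allowed. If $\mathcal R_L$ has at most $d$ transitions per left-hand side, then the branching is at most $d$. We admit frames other than the set of primes in order to include the deterministic case: the set of all non-empty residual languages is a $1$-frame.

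**Lemma 1.** *Let $\mathcal Q$ be a $d$-frame. If $e[t]\in L$, then there is a tree $u\le t$ with $u^{-1}L\in\mathcal Q$ and $e[u]\in L$. In particular, $\mathcal Q$ contains every prime.*

*Proof.* We use induction on $t=f(t_1,\dots,t_k)$, for all $e$ simultaneously. Applying the induction hypothesis to one argument after another gives trees $u_i\le t_i$ with $u_i^{-1}L\in\mathcal Q$ and $e[f(u_1,\dots,u_k)]\in L$. The residual language of $f(u_1,\dots,u_k)$ is a union of members of $\mathcal Q$. One of them, say $u^{-1}L$, contains $e$, and $u\le f(u_1,\dots,u_k)\le t$.

Thus every residual language is a union of members of $\mathcal Q$, and a prime must equal one of them. ∎

**Definition 2.** Let $X\subseteq L$ be finite and non-empty, and put $K:=Subt(X)$ and $m:=|K|$. The sample $X$ is *$d$-state-covering* if there is a $d$-frame $\mathcal Q\subseteq\{p^{-1}L\mid p\in K\}$. We then write
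$$P:=\{p\in K\mid p^{-1}L\in\mathcal Q\}.$$
It is *$d$-transition-covering* if $\mathcal Q$ can be chosen so that, in addition, whenever $p_1,\dots,p_k\in P$ and $f(p_1,\dots,p_k)^{-1}L\ne\emptyset$, there is a tree $f(p'_1,\dots,p'_k)\in K$ with $p'_i\equiv p_i$ for all $i$.

For such samples, the tree $u$ in Lemma 1 can be taken from $P$. The learner knows $\Sigma$, $X$ and $d$, but neither $\mathcal Q$ nor $P$.

Both conditions persist when positive examples are added. The samples of [1, 3] are $1$-transition-covering. A non-empty language with $n$ primes and branching $d$ has a $d$-state-covering sample of at most $n$ trees. One further tree per left-hand side of $\mathcal R_L$ makes it $d$-transition-covering.

**Remark 1.** Suppose that an FTA for $L$ has at most $d$ transitions per left-hand side, and that each state $q$ has a tree $s_q\in Subt(L)$ with $\delta^*(s_q)=\{q\}$. Then $t^{-1}L=\bigcup_{q\in\delta^*(t)}s_q^{-1}L$ for every $t$. Applying this to $t=f(s_{q_1},\dots,s_{q_k})$ shows that the languages $s_q^{-1}L$ form a $d$-frame.

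## 3 Learning from covering samples

### 3.1 Hypotheses, claims and tests

The learner begins with an observation table with rows $S$ and columns $E$, chosen according to the kind of sample.

- In *state mode*, $X$ is $d$-state-covering. We put $S:=\Sigma(K)$ and $E:=\{\Box\}$.
- In *transition mode*, $X$ is $d$-transition-covering. We put $S:=K$ and fix, for every $r\in K$, a context $e_r$ with $e_r[r]\in X$. The set $E$ consists of $\Box$ and all contexts $e_r[f(r_1,\dots,r_{i-1},\Box,r_{i+1},\dots,r_k)]$ with $r=f(r_1,\dots,r_k)\in K$ and $1\le i\le k$.

In both modes $K\subseteq S$, and all proper subtrees of members of $S$ lie in $K$. For $p,s\in S$ we write $p\sqsubseteq s$ if $e[p]\in L$ implies $e[s]\in L$ for all $e\in E$. This relation is transitive, and $p\le s$ implies $p\sqsubseteq s$.

A hypothesis is a relation $R\subseteq S\times K$. A pair $(s,p)\in S\times K$ is *valid* if $p\le s$. We call $R$ *admissible* if it contains all valid pairs and all its pairs $(s,p)$ satisfy $p\sqsubseteq s$.

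To read $R$ as an automaton, we introduce a new constant $\langle s\rangle$ for every $s\in S$. Trees over the extended alphabet are called *terms*. Replacing each $\langle s\rangle$ in a term $\tau$ by $s$ gives a tree $val(\tau)$ over $\Sigma$. For $s=f(s_1,\dots,s_k)\in S$ we put $\hat s:=f(\langle s_1\rangle,\dots,\langle s_k\rangle)$. Terms are rewritten by two kinds of steps:

- *folds* $\hat s\to\langle s\rangle$, for $s\in S$;
- *moves* $\langle s\rangle\to\langle p\rangle$, for $(s,p)\in R$.

A term is *accepted* if it can be rewritten to some $\langle s\rangle$ with $s\in L$. As $\Box\in E$, the learner can decide this without further queries. An admissible hypothesis can only err by accepting too much:

**Lemma 2.** *If $R$ is admissible, then every term $\tau$ with $val(\tau)\in L$ is accepted.*

*Proof.* We use induction on the number of $\Sigma$-labelled nodes. By Lemma 1, moves along valid pairs replace the new constants, one at a time, by constants $\langle p\rangle$ with $p\in P$ while keeping the value in $L$. If the resulting term is a single such constant, it is accepted.

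Otherwise it has the form $e[f(\langle p_1\rangle,\dots,\langle p_k\rangle)]$ with $k\ge 0$, and $f(p_1,\dots,p_k)^{-1}L\neq\emptyset$. In either mode, $S$ contains a tree $s=f(p_1',\dots,p_k')$ with $p_i'\equiv p_i$. Moves along valid pairs and one fold lead to $e[\langle s\rangle]$. Its value is in $L$, so the induction hypothesis applies. ∎

**Definition 3.** A *claim* is a pair $(s,D)$ with $s\in S$ and $D\subseteq K$. It is *true* if $s^{-1}L\subseteq\bigcup_{p\in D}p^{-1}L$. A *test* for $(s,D)$ is a context $e$ over the extended alphabet such that $e[\hat s]$ is accepted, but no $e[\langle p\rangle]$ with $p\in D$ is accepted.

Truth depends only on the target, whereas being a test depends only on the hypothesis. A test exhibits a conflict between the hypothesis and the claim.

Tests can be given a simple shape. An *elementary context* arises from some $\hat r$ with $r\in S$ by replacing one argument with $\Box$. A *spine* is a composition of zero or more elementary contexts.

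**Lemma 3.** *If a claim has a test of depth $j$, then it has a test that is a spine of depth at most $\min(j,2^m)$. A spine test of least depth can be found, or shown not to exist, without queries in time $2^m\,\mathrm{poly}(|S|,\rho)$.*

*Proof.* Let $e$ be a test for $(s,D)$, and fix an accepting derivation of $e[\hat s]$. Replace each side tree of $e$ by the constant that it has become when its parent is folded. This gives a spine $e'$ of the same depth such that $e'[\hat s]$ is accepted. For $p\in D$, the term $e[\langle p\rangle]$ rewrites to $e'[\langle p\rangle]$, so the latter is not accepted. Hence $e'$ is a test.

For a context $g\ne\Box$, put $col(g):=\{p\in K\mid g[\langle p\rangle]\text{ is accepted}\}$. A node can only be folded after its arguments have become constants from $K$, and steps in disjoint subterms commute. Therefore
$$g[\tau]\text{ is accepted}\iff\tau\to^*\langle p\rangle\text{ for some }p\in col(g).\tag{1}$$
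Let $g_i$ consist of the top $i\ge1$ elementary contexts of $e'$. If $col(g_i)=col(g_{i'})$ with $i<i'$, then by (1) we may replace $g_{i'}$ by $g_i$ and still have a test. So a spine test of least depth has depth at most $2^m$.

By (1), $col(g)$ also determines whether $g$ is a test, and it determines $col(g[\gamma])$ for each of the at most $\rho|S|$ elementary contexts $\gamma$. After checking $\Box$, it thus suffices to run a breadth-first search over subsets of $K$. ∎

### 3.2 The algorithm REFUTE

The algorithm is shown in Figure 1. It takes a bound $H$ on the depth of its tests. We will see that $H=2^m$ always suffices.

```
Input: a sample X, its mode, bounds d and H, a membership oracle.
Output: an FTA.

fill in the table with rows S and columns E;
R := { (s,p) ∈ S × K | p ⊑ s };
Γ := { (s,D) | s ∈ S, D ⊆ K, |D| ≤ d };
while some (s,D) ∈ Γ has a spine test e of depth ≤ H do
    ask whether val(e[ŝ]) ∈ L;
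    if the answer is yes then delete (s,D) from Γ;
    else find an invalid pair as in Lemma 4 and delete it from R;
end while;
return the automaton read off from R as in Subsection 3.3.
```

**Fig. 1.** Algorithm REFUTE

The next lemma shows that both answers yield progress. Put
$$\lambda:=\big\lceil\log_2\big((m+1)(1+\rho(H+1))\big)\big\rceil .$$

**Lemma 4.** *Let $R$ be admissible, and let $e$ be a spine test for $(s,D)$ of depth at most $H$. If $val(e[\hat s])\in L$, then $(s,D)$ is false. Otherwise, an invalid pair of $R$ can be found with at most $\lambda$ further MQs.*

*Proof.* By Lemma 2, $val(e)[p]\notin L$ for every $p\in D$. If $val(e)[s]\in L$, the claim is therefore false.

Otherwise, take a shortest accepting derivation $e[\hat s]=\tau_0\to\dots\to\tau_J$. The term $\tau_0$ has at most $1+\rho(H+1)$ nodes. At each node the derivation performs at most one fold and at most $m$ moves, so $J\le2^\lambda$.

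We have $val(\tau_0)\notin L$ and $val(\tau_J)\in L$. A binary search that maintains this property of the endpoints finds, with at most $\lambda$ queries, an index $i$ with $val(\tau_i)\notin L$ and $val(\tau_{i+1})\in L$. Folds preserve values, so this step is a move $\langle r\rangle\to\langle p\rangle$. The value of the surrounding context lies in $p^{-1}L\setminus r^{-1}L$. Hence $(r,p)$ is invalid. ∎

### 3.3 Proofs for REFUTE

Every iteration shrinks $R$ or $\Gamma$, so the algorithm terminates. By Lemma 4, $R$ stays admissible and no true claim is deleted. From now on, $R$ is the final relation.

We say that the target is *$h$-separated* if, for all $p\in K$ and $s\in S$ with $p\not\le s$, the set $p^{-1}L\setminus s^{-1}L$ contains a context of depth at most $h$.

**Theorem 1.** *In either mode, REFUTE with $H=2^m$ returns $\mathcal R_L$. If the target is $h$-separated, the same holds with $H=h+m$.*

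We prove this with three lemmata. The first shows that the hypothesis does not invent left-hand sides. It uses the contexts of the sample in a way similar to [3] and [1, Lemma 1].

**Lemma 5.** *Let $p_1,\dots,p_k\in P$. If some term $e[f(\langle p_1\rangle,\dots,\langle p_k\rangle)]$ is accepted, then $S$ contains a tree $f(p'_1,\dots,p'_k)$ with $p'_i\equiv p_i$ for all $i$.*

*Proof.* In state mode we can take $p'_i=p_i$. In transition mode, an accepting derivation folds the displayed occurrence of $f$ after some moves in its arguments. Hence there is a tree $r=f(r_1,\dots,r_k)\in K$ with $r_i\sqsubseteq p_i$ for all $i$. Among all such trees, choose one for which $I:=\{i\mid r_i\equiv p_i\}$ is largest. Suppose that some index $i$ is not in $I$.

The context $e_r[f(r_1,\dots,r_{i-1},\Box,r_{i+1},\dots,r_k)]$ belongs to $E$, and inserting $r_i$ gives a tree of $X$. Since $r_i\sqsubseteq p_i$, inserting $p_i$ gives a tree of $L$. By Lemma 1 we can successively replace each $r_j$ with $j\notin I\cup\{i\}$ by some $u_j\in P$ with $u_j\le r_j$, without leaving $L$.

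Now all arguments of $f$ lie in $P$. As $X$ is transition-covering, there is $f(r'_1,\dots,r'_k)\in K$ with $r'_j\equiv p_j$ for $j\in I\cup\{i\}$, and with $r'_j\equiv u_j\le r_j\sqsubseteq p_j$ for all other $j$. This contradicts the choice of $r$. ∎

The second lemma takes the place of an equivalence query. The learner cannot tell which surviving claims are true, but the true ones are among them and they rule out overgeneralization.

**Lemma 6.** *Every accepted tree over $\Sigma$ of height at most $H$ belongs to $L$. If $H=2^m$, this holds for all heights.*

*Proof.* We prove more generally that $val(\tau)\in L$ for every accepted term $\tau$ of permitted height whose new constants all come from $P$. We use induction on the number of $\Sigma$-labelled nodes.

If $\tau=\langle p\rangle$, then moves lead to some $\langle s\rangle$ with $s\in L$. Since $s\sqsubseteq p$ and $\Box\in E$, we get $p\in L$.

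Otherwise $\tau=e[f(\langle p_1\rangle,\dots,\langle p_k\rangle)]$ with $k\ge0$. Let $s=f(p'_1,\dots,p'_k)\in S$ be given by Lemma 5. The pairs $(p'_i,p_i)$ are valid, so $e[\hat s]$ rewrites to $\tau$ and is accepted. By the definition of a frame, there is $D\subseteq P$ with $|D|\le d$ and
$$s^{-1}L=\bigcup_{p\in D}p^{-1}L .$$
The claim $(s,D)$ is true, so it is still in $\Gamma$. The depth of $e$ is at most the height of $\tau$. If $e$ were a test for $(s,D)$, then by Lemma 3 the loop would not have ended.

Hence $e[\langle p\rangle]$ is accepted for some $p\in D$. This term is no higher than $\tau$ and has fewer $\Sigma$-labelled nodes, so its value is in $L$. Since $p\le s\equiv f(p_1,\dots,p_k)$, we obtain $val(\tau)\in L$. ∎

**Lemma 7.** *Under either assumption of Theorem 1, $R$ is exactly the set of valid pairs.*

*Proof.* Suppose that $(s,p)\in R$ is invalid. Choose a context $e$ over $\Sigma$ with $e[p]\in L$ and $e[s]\notin L$. Folds rewrite $e[s]$ to $e[\langle s\rangle]$, and one move gives $e[\langle p\rangle]$, which is accepted by Lemma 2. So $e[s]$ is accepted. For $H=2^m$ this contradicts Lemma 6.

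In the $h$-separated case, choose $e$ of depth at most $h$. By Lemma 1, we can replace each side tree $t$ of $e$ by some $u\in P$ with $u\le t$ while keeping $e[p]\in L$. By monotonicity we still have $e[s]\notin L$, and $e[s]$ is accepted as before. Members of $S$ have height at most $m$, so $e[s]$ now has height at most $h+m$. This again contradicts Lemma 6. ∎

We can now finish the proof of Theorem 1 by describing the output step, which needs no queries. A fold or a valid move cannot turn a value outside $L$ into a value in $L$. By Lemmata 2 and 7, a term is therefore accepted iff its value is in $L$. Consequently a claim, with $D$ of any size, is false iff it has a test, and Lemma 3 decides this.

The relation $R$ tells us $\le$ on $K$. For $p\in K$ let $D_p:=\{q\in K\mid q\le p,\ q\not\equiv p\}$. By Lemma 1, every prime is represented in $K$, and $p^{-1}L$ is prime iff the claim $(p,D_p)$ is false. This yields the states of $\mathcal R_L$, and the column $\Box$ yields the accepting ones. Finally, we output the transition
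$$f(p_1^{-1}L,\dots,p_k^{-1}L)\to q^{-1}L$$
whenever all these residual languages are prime and $(f(p_1,\dots,p_k),q)\in R$. Every left-hand side of $\mathcal R_L$ is represented in $S$, so by Lemma 7 these are exactly the transitions of $\mathcal R_L$. ∎

### 3.4 Complexity

**Theorem 2.** *REFUTE asks at most*
$$|S|\cdot\Big(|E|+\sum_{i=0}^{d}\binom mi+m(\lambda+1)\Big)$$
*MQs. For $H=2^m$ and fixed $d\ge2$, this is $O(m^{d+1}+\rho m^2)$ in transition mode, and it is $O(m^{\rho+d})$ in state mode over a fixed alphabet.*

*Proof.* The table costs $|S||E|$ queries. Deleting a claim costs one query, and deleting one of the at most $|S|m$ pairs costs at most $\lambda+1$. For $H=2^m$ we have $\lambda=m+O(\log(\rho m))$. In transition mode, $|S|=m$ and $|E|\le1+\rho m$. In state mode, $|S|=\sum_k|\Sigma_k|m^k$ and $|E|=1$. ∎

For $d=2$, transition mode thus keeps the cubic query bound of RESI. It admits every sample that RESI admits, as well as samples that can be exponentially smaller.

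By Lemma 3, the running time is $2^{O(m)}$ times a polynomial in $|S|$, $\rho$ and the size of $X$. Each query in the loop is the value of a term with at most $1+\rho(H+1)$ nodes. If the target is $h$-separated for a known polynomial $h$, all queries therefore have polynomial size.

*Example 1.* Take the states $\mathbb Z_n$ with $n\ge2$, where only $0$ is accepting, and a leaf $a\to0$. There are three unary symbols: $b$ exchanges $0$ and $1$, $c$ adds $1$, and $g$ sends $0$ to both $0$ and $1$. The symbols $b$ and $g$ fix all other states.

By Remark 1, the sample $\{c^n(a)\}$ is $2$-state-covering. Rotations show that the target is $n$-separated. So REFUTE identifies it with $O(n^3)$ queries of size $O(n)$.

Since $b$ and $c$ generate all permutations, and $g$ can enlarge a set by one element, every non-empty $Z\subseteq\mathbb Z_n$ equals some $\delta^*(t)$. Rotations distinguish these sets, so a sample as required in [1–3] has at least $2^n-1$ subtrees.

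Passing to multiplicity automata [13] does not help either. By the same argument, every non-empty $Z'\subseteq\mathbb Z_n$ is the set of states from which some context is accepted. The $2^n\times2^n$ matrix recording whether $Z\cap Z'\neq\emptyset$ is the all-ones matrix minus the $n$-th Kronecker power of the invertible matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. So the Hankel matrix has rank at least $2^n-1$ over every field.

We turn to lower bounds. They apply to all deterministic learners, with no restriction on running time or query size.

**Theorem 3.** *Let $\Sigma$ contain a leaf $a$ and unary symbols $b,c$. Let $2\le d\le n/2$, and put $N:=\sum_{k\ge1}|\Sigma_k|n^k-2n$. There is a family of languages, each with at most $n$ primes, such that identifying a member requires at least*
$$N\cdot\Big(\binom nd-\rho(n-1)-2\Big)$$
*MQs in the worst case. The single tree $c^{n-1}(a)$ is a $d$-state-covering sample for every member. If $\Sigma=\{a,b,c,f\}$ with $f$ unary, the members also have a common $d$-transition-covering sample with at most $9n+3$ subtrees.*

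*Proof.* The states are $\mathbb Z_n$, and the non-accepting ones are $W:=\{0,\dots,d-1\}$. Every leaf leads to $0$, and $b,c$ act as in Example 1. Call the other symbols of positive rank *free*. There are $N$ left-hand sides with a free symbol. Two of them are *neighbours* if they have the same symbol and differ in exactly one argument. Each has at most $\Delta:=\rho(n-1)$ neighbours.

Let $\sigma$ assign to every such left-hand side $\ell$ a set $\sigma(\ell)$ of exactly $d$ target states, with neighbours receiving different sets. Let $L_\sigma$ be the language of the resulting automaton. Every tree reaches at least one state, and a tree containing a free symbol reaches at least $d$ states. There are three kinds of queries $t$.

1. If $t$ has no free symbol, the answer does not depend on $\sigma$.
2. If $t$ has exactly one occurrence of a free symbol, then $\delta^*(t)=\pi(\sigma(\ell))$ for a left-hand side $\ell$ and a permutation $\pi$ that depend only on $t$. So $t$ is rejected iff $\sigma(\ell)=\pi^{-1}(W)$. The query asks whether $\sigma(\ell)=Z$ for one $\ell$ and one $d$-set $Z$. Every such question can be asked.
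3. If $t$ has at least two occurrences of free symbols, it is accepted. Indeed, the other symbols have rank at most $1$, so one free occurrence lies above all others. One of its arguments reaches at least $d\ge2$ states. This occurrence therefore reaches all of $\sigma(\ell)\cup\sigma(\ell')$ for two neighbours $\ell,\ell'$, which is more than $d$ states. Only permutations follow, so $\delta^*(t)\not\subseteq W$.

Put $T:=\binom nd-\Delta-2$. We may assume $T\ge1$. An adversary denies the first $T$ questions about each $\ell$. It then fixes $\sigma(\ell)$ to a set that it has neither denied for $\ell$ nor assigned to a neighbour, and answers further questions about $\ell$ accordingly. As long as $\ell$ is not fixed, at least $\binom nd-T-\Delta=2$ such sets are available.

Suppose that the learner stops after fewer than $NT$ queries. Then some $\ell_0$ is not yet fixed. Fix all other left-hand sides by the same rule. Two choices remain for $\ell_0$, and both agree with all answers. By case 2 they give different languages, so the learner fails on one of them.

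It remains to check the samples. We have $\delta^*(c^i(a))=\{i\}$ for $0\le i<n$, and $c^{n-1}(a)\in L_\sigma$. By Remark 1 this tree is a $d$-state-covering sample, and by Lemma 1 there are at most $n$ primes. For $\Sigma=\{a,b,c,f\}$, take
$$\{f(f(t))\mid t\in\Sigma(\{c^i(a)\mid 0\le i<n\})\}.$$
By case 3 this set lies in every $L_\sigma$. It represents every left-hand side and has at most $3(3n+1)$ subtrees. ∎

Let $q^{\mathrm{st}}_d(m)$ and $q^{\mathrm{tr}}_d(m)$ be the optimal worst-case numbers of MQs for $d$-state-covering and $d$-transition-covering samples with at most $m$ subtrees.

**Corollary 1.** *Fix $d\ge2$ and an alphabet containing $a,b,c$ and a further symbol of rank $\rho$. Then $q^{\mathrm{st}}_d(m)=\Theta(m^{\rho+d})$. If $\rho\ge2$ and $d\ge3$, then*
$$q^{\mathrm{st}}_d(m)=(1+o(1))\,|\Sigma_\rho|\,m^\rho\binom md .$$
*Moreover, $q^{\mathrm{tr}}_d(m)=O(m^{d+1})$ over every fixed alphabet, and this is tight for one leaf and three unary symbols.*

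*Proof.* Compare Theorem 2 with Theorem 3, taking $n=m$ for state-covering samples and $n=\lfloor(m-3)/9\rfloor$ for transition-covering samples. For $\rho\ge2$, both $|\Sigma(K)|$ and $N$ are $(1+o(1))|\Sigma_\rho|m^\rho$. For $d\ge3$, the second factor in each bound is $(1+o(1))\binom md$. ∎

A bound on the branching is essential. If the sample is only known to represent all primes, we apply Theorem 2 with $d=m$ and Theorem 3 with $d=\lfloor m/2\rfloor$. Over the same alphabets, the complexity then lies between $\Omega(m^\rho2^m/\sqrt m)$ and $O(m^\rho2^m)$.

Finally, large queries cannot be avoided when no separation bound is known.

**Proposition 1.** *For every $n\ge1$ there is an alphabet of size $O(n)$, with $\rho=1$, over which every learner for $2$-state-covering samples must ask a query of size at least $2^n$ for some target and some sample with $6n+2$ subtrees. The same holds for $2$-transition-covering samples with $O(n^2)$ subtrees.*

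*Proof.* We use a binary counter. The states are $\top$ and $r_i,(i,0),(i,1)$ for $1\le i\le n$. All states except the $(i,1)$ are accepting. Each state $q$ has its own leaf $a_q\to q$. The unary symbols are $u,y,g_1,\dots,g_n$.

- The symbol $u$ sends $r_i$ to $(i,0)$ and, if $i<n$, also to $r_{i+1}$. It fixes every $(i,\beta)$.
- The symbol $g_j$ sends $(i,1)$ to $(i,0)$ for $i<j$, sends $(j,0)$ to $(j,1)$, and fixes $(i,\beta)$ for $i>j$.
- Every other unary left-hand side leads to $\top$. This includes all those involving $y$ or $\top$.

One more leaf $z$ leads to $r_1$ in the automaton for $L$, and to $\top$ in the automaton for $L'$. Let $A$ be the set of leaves $a_q$. By Remark 1, for both languages, $\{y(t)\mid t\in A\}$ is $2$-state-covering and $\{y(t)\mid t\in\Sigma(A)\}$ is $2$-transition-covering.

The languages differ exactly on the trees with leaf $z$ that the first automaton rejects. Such a tree must avoid $\top$. Read from the leaf, it begins with $n$ symbols $u$, which set the counter to zero. After that, $u$ has no effect, and a symbol $g_j$ that avoids $\top$ increments the counter. Rejection occurs exactly at the value $2^n-1$. So such trees exist, and all have size at least $2^n$. A learner that is correct for both languages must query one of them. ∎

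## 4 Conclusion

A positive sample does not have to cover the deterministic automaton for polynomially many membership queries to suffice. Covering the residual automaton is enough when its branching is bounded by a known constant, and each further unit of branching costs one factor of $m$. When only the states are covered, rank and branching contribute additively to the exponent. For $\rho=1$ the results apply to residual string automata and extend Angluin's theorem [2] to them.

We have not determined the leading constant for $d=2$ or for transition-covering samples, and a factor $\sqrt m$ remains open for unbounded branching. Proposition 1 excludes a polynomial-time learner for the whole class. The only expensive step of REFUTE for fixed $d$ and polynomial $H$ is the search in Lemma 3, which amounts to an inclusion test for nondeterministic string automata. It would be useful to identify classes of succinct RFTA for which this search takes polynomial time.
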